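\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[noadjust]{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Wg}{Wg}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\id}{\mathbf 1}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\re}{\mathrm{re}}
\allowdisplaybreaks[2]

\title{Exact Trace-Distance Exponents\\ for Repeated Quantum Covering Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how the trace-distance error accumulates when a covering protocol is run many times on independent copies of a finite-dimensional input. The protocols are uniform convex splitting, classical-quantum soft covering with independent codewords, privacy amplification by independent random binning, and Haar partial-trace decoupling. For $e^{nu}$ runs on i.i.d.\ blocks of length $n$, we determine the exact reliability function at every coding rate and every $u\ge0$, apart from trivial cases with zero error. It is a single-letter expression in the two-parameter club-sandwiched R\'enyi information. It is the same whether the public seed is redrawn for each run or reused in all of them. Adding up the errors of the runs is exponentially tight until $u$ reaches the relative entropy between the optimal R\'enyi reference state and the true marginal of the side information, and is loose from then on until it becomes trivial. We also obtain the single-run purified-distance exponents of these four protocols at all rates. The proofs rest on a one-shot testing problem that determines the error of any number of independently seeded runs up to universal constants.
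\end{abstract}

\section{Introduction}

Covering protocols are usually subroutines, and a larger system may call them many times. In this work we study the total error of $t$ such calls, made on independent inputs, for the following four tasks.

\begin{itemize}
\item \textbf{Convex splitting.} One part of a bipartite state is hidden at a random position among copies of a reference state~\cite{ADJ,ChengGaoConvex}. Each run uses new reference copies.
\item \textbf{Classical-quantum (c-q) soft covering.} A random word from a random codebook is sent through a channel so as to imitate the average output~\cite{YagliCuff,ChengGaoSoft}. An observer who knows the codebooks collects all $t$ outputs.
\item \textbf{Privacy amplification.} A public random hash function turns a partly secret string into a key~\cite{Dupuis,RegulaCheng}. The $t$ keys should be jointly uniform and independent of all the quantum side information.
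\item \textbf{Partial-trace decoupling.} A public Haar-random unitary is applied and a subsystem is discarded~\cite{Dupuis,CDG}. The $t$ retained systems should be jointly decoupled from their environments.
\end{itemize}
We call the codebook, hash function, or unitary the \emph{seed}. It may be drawn afresh for each run, or drawn once and reused.

For a single run, Cheng, Gao, Li, and Qiu~\cite{CGLQ} recently found the exact trace-distance exponents of all four tasks, matching the achievability bounds of~\cite{ChengGaoSoft,Dupuis,ChengGaoConvex,CDG}. Regula and Cheng~\cite{RegulaCheng} determined the one-shot error of privacy amplification with strongly $4$-universal hashing up to a constant factor. The standard way to pass to $t$ runs is the triangle inequality, which multiplies the error by $t$~\cite{PortmannRenner}. A second way is to multiply the purified distance by $\sqrt t$. Chung and Vadhan~\cite{ChungVadhan} used the classical form of the second bound to obtain tight worst-case results for hashing block sources. The single-run exponents behind these two bounds involve different quantities. The trace distance is governed by a sandwiched R\'enyi divergence with an optimized reference state on the side information. The known bounds for purified distance and relative entropy use the true marginal~\cite{LYH,BCY,SGG}.

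This leaves a natural question: what is the true exponent of the error after exponentially many runs? Single-run distances do not settle it. Even classically, the distance between tensor powers can grow linearly in $t$, or like $\sqrt t$, or in between~\cite{Renner,Kontorovich}.

In this paper we answer the question for the four ensembles of~\cite{CGLQ}. Let $\rho_{AB}$ be the input, $\tau_A$ the reference state, and $\ell$ the effective rate listed in Table~\ref{tab:main}. Apart from the zero-error cases noted there, the error of $e^{nu}$ runs at blocklength $n$ has the exact exponent
\begin{equation}\label{eq:main}
\mathsf E(\ell,u)=\left[\max_{\substack{1\le\alpha\le2\\0\le\lambda\le1}}
\frac{\alpha-1}{\alpha}\Bigl(\ell-D_\alpha^\lambda(\rho_{AB}\|\tau_A)+(1-\lambda)u\Bigr)-u\right]_+ ,
\end{equation}
with fresh seeds and with a reused seed. Here $D_\alpha^\lambda$ is the fixed-reference form of the club-sandwiched conditional entropy of Rubboli, Goodarzi, and Tomamichel~\cite{RGT}, whose classical version goes back to Hayashi and Tan~\cite{HayashiTan}. Its range $\frac12\le\alpha<1$, $\lambda\le0$ appears in the fidelity strong converse for privacy amplification~\cite{RubboliTomamichel}. Formula~\eqref{eq:main} gives an operational meaning to the range $1<\alpha\le2$, $0\le\lambda\le1$.

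At $u=0$ we recover the four reliability functions of~\cite{CGLQ}. The choice $\lambda=1$ is the triangle inequality. As long as that bound is nontrivial, we show that it is tight exactly when $u\le D(\eta_*\|\rho_B)$, where $\eta_*$ is the optimal reference state for one run (Theorem~\ref{thm:hybrid}). The choice $\lambda=0$ determines where $\mathsf E$ reaches zero. This yields the purified-distance exponents of the four ensembles at all rates (Theorem~\ref{thm:lifetime}). The converses of~\cite{LYH,BCY} apply to optimized protocols, but match only on a range of rates; see also~\cite{LQZ} for exact exponents under R\'enyi divergence. The intermediate values of $\lambda$ are needed already for an erased bit (Section~\ref{sec:example}).

\begin{table}[ht]
\centering
\caption{The parameters in formula~\eqref{eq:main}.}
\label{tab:main}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
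\toprule
\textbf{Task} & \textbf{Reference $\tau$} & \textbf{Effective size $m$} & $\ell-D_\alpha^\lambda$\\
\midrule
Convex splitting (Theorem~\ref{thm:cs}) & $\tau_A$ & $M$ & $R-D_\alpha^\lambda(\rho_{AB}\|\tau_A)$\\
Soft covering (Theorem~\ref{thm:sc}) & $\rho_X$ & $M$ & $R-I_\alpha^\lambda(X:B)_\rho$\\
Privacy amplification (Theorem~\ref{thm:pa}) & $\pi_X$ & $|\mathcal X|/M$ & $H_\alpha^\lambda(X|B)_\rho-R$\\
Decoupling (Theorem~\ref{thm:dec}) & $\pi_A$ & $k^2$ & $H_\alpha^\lambda(A|B)_\rho-\log(c/k)$\\
\bottomrule
\end{tabular}\par\smallskip
{\raggedright
$M$ is the number of registers, codewords, or key values, and $R=\lim\frac1n\log M_n$. The retained and discarded dimensions are $c$ and $k$. The effective rate is $\ell=\lim\frac1n\log m_n$. We exclude the cases in which the error is zero: $M=1$ for privacy amplification, $c=1$ for decoupling, and $\rho_{AB}=\tau_A\otimes\rho_B$ for the three tasks other than privacy amplification.\par}
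\end{table}

Our proofs have three steps. First, we reduce the trace distance between two tensor powers to a single-copy test with a variance constraint. A different constant-factor formula for classical product distributions was found by Avital, Kontorovich, Vershynin, and Zou~\cite{AKVZ}. Second, we move the test to the input of the protocol. This step uses the conditional second-moment bounds of~\cite{CGLQ} and the truncation method of Haagerup and Musat~\cite{HaagerupMusat}, which Regula and Cheng~\cite{RegulaCheng} brought to privacy amplification together with quadratically constrained tests. Repetition adds a second quadratic constraint, weighted by the true marginal. Third, we show that the resulting three-constraint problem is asymptotically dual to the club-sandwiched information.

Section~\ref{sec:prelim} develops these tools. Sections~\ref{sec:cs}--\ref{sec:dec} treat the four tasks, and Section~\ref{sec:shape} describes how the exponent depends on $u$.

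\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Quantum systems are finite dimensional, logarithms are natural, $[x]_+=\max\{x,0\}$, and $\pi_A=\id_A/|A|$. We write $\|\cdot\|_p$ for the Schatten norms. The relation $x\asymp y$ means $C^{-1}y\le x\le Cy$ for a universal constant $C$. For a state $\tau_A$, the weighted partial trace
\[
\cE_\tau(X):=\Tr_A[(\tau_A\otimes\id)X]
\]
is unital and completely positive. Factors acting trivially on $A$ can be pulled out of it on either side.

An \emph{input} is a pair of states $\rho_{AB},\tau_A$ with $\supp\rho_A\subseteq\supp\tau_A$. We restrict to supports, so that $\tau_A$ and $\rho_B$ are faithful, and put $\sigma:=\tau_A\otimes\rho_B$. If $A$ is classical, all operators on $AB$ are block diagonal in its basis.

For $0\le b\le a\le\frac12$ and $\alpha=1/(1-a)$, define
\begin{equation}\label{eq:psi}
\psi(a,b):=\inf_{\eta}\log\bigl\|g^{-1}\rho_{AB}(g^{-1})^*\bigr\|_\alpha,
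\qquad g:=\tau_A^{a/2}\otimes\rho_B^{b/2}\eta^{(a-b)/2},
\end{equation}
where $\eta$ ranges over faithful states on $B$. The club-sandwiched quantities are
\begin{gather*}
D_\alpha^\lambda(\rho_{AB}\|\tau_A):=\frac{\psi(a,(1-\lambda)a)}{a},\qquad a=\frac{\alpha-1}{\alpha},\\
I_\alpha^\lambda(X:B)_\rho:=D_\alpha^\lambda(\rho_{XB}\|\rho_X),\qquad
H_\alpha^\lambda(A|B)_\rho:=\log|A|-D_\alpha^\lambda(\rho_{AB}\|\pi_A).
\end{gather*}
In terms of the sandwiched R\'enyi divergence $D_\alpha^*$, we have $D_\alpha^1=\min_\eta D_\alpha^*(\rho_{AB}\|\tau_A\otimes\eta)$ and $D_\alpha^0=D_\alpha^*(\rho_{AB}\|\sigma)$. Terms with a factor $\alpha-1$ are zero at $\alpha=1$. With this notation, \eqref{eq:main} reads
\begin{equation}\label{eq:F}
\mathsf E(\ell,u)=[F(\ell,u)-u]_+,\qquad
F(\ell,u):=\max_{0\le b\le a\le1/2}\{a\ell+bu-\psi(a,b)\}.
\end{equation}
Proposition~\ref{prop:dual} shows that the maximum is attained.

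Suppose that one run with seed $s$ produces the state $\omega_s$, and that the target is $\nu_0$. The errors of $t$ runs with fresh seeds and with a reused seed are
\begin{equation}\label{eq:errors}
\Delta_t^{\fr}:=\frac12\E_{s_1,\dots,s_t}\bigl\|\omega_{s_1}\otimes\dots\otimes\omega_{s_t}-\nu_0^{\otimes t}\bigr\|_1,
\qquad
\Delta_t^{\re}:=\frac12\E_s\bigl\|\omega_s^{\otimes t}-\nu_0^{\otimes t}\bigr\|_1,
\end{equation}
where $s_1,\dots,s_t$ are independent. We often regard the seed as a classical part of the output. Operators are then bounded measurable matrix-valued functions of $s$, and the trace includes $\E_s$. In this convention $\omega=(\omega_s)_s$ and $\nu=(\nu_0)_s$ are states, and $\Delta_t^{\fr}=\frac12\|\omega^{\otimes t}-\nu^{\otimes t}\|_1$.

\subsection{Lemmas for tensor powers}
We begin with a Bessel inequality, used in~\cite{CGLQ} for permutation-invariant projections.

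\begin{lemma}\label{lem:bessel}
Let $S$ be self-adjoint on $A_1\cdots A_MB$. Let $\cE$ apply $\cE_\tau$ to every $A_i$, and let $\cE_{\ne j}$ apply it to every $A_i$ with $i\ne j$. Then $S_j:=\cE_{\ne j}(S)-\cE(S)$ satisfies
$\sum_j\cE(S_j^2)\le\cE(S^2)-\cE(S)^2$.
\end{lemma}
\begin{proof}
We have $\cE(S_iS_j)=0$ for $i\ne j$ and $\cE[(S-\cE(S))S_j]=\cE(S_j^2)$. Now expand $\cE[(S-\cE(S)-\sum_jS_j)^2]\ge0$.
\end{proof}

For states $\omega,\nu$ and an integer $t\ge1$, define
\[
\kappa_t(\omega,\nu):=\sup\bigl\{\Tr(\omega-\nu)S:\ S=S^*,\ \|S\|_\infty\le1,\ t\Tr\nu S^2\le1\bigr\}.
\]

\begin{lemma}[Distance between tensor powers]\label{lem:tensor}
With $\kappa_t=\kappa_t(\omega,\nu)$,
\[
\tfrac3{64}\min\{1,t\kappa_t\}\le\tfrac12\|\omega^{\otimes t}-\nu^{\otimes t}\|_1\le\tfrac54\min\{1,t\kappa_t\}.
\]
\end{lemma}
\begin{proof}
For the upper bound, let $\Pi=\{\omega^{\otimes t}-\nu^{\otimes t}>0\}$, $\mu_x=(1-x)\nu+x\omega$, and $h(x)=\Tr\mu_x^{\otimes t}\Pi$. The distance equals $h(1)-h(0)$. Since $\Pi$ is permutation invariant,
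\[
h'(x)=t\Tr(\omega-\nu)S_x,\qquad
S_x:=\Tr_{2,\dots,t}\bigl[(\id\otimes\mu_x^{\otimes(t-1)})\Pi\bigr]-h(x)\id .
\]
Here $\|S_x\|_\infty\le1$, and Lemma~\ref{lem:bessel} gives $t\Tr\mu_xS_x^2\le h(x)-h(x)^2\le\frac14$. Using $\mu_x\ge(1-x)\nu$, we obtain
\[
h(1)-h(0)\le t\kappa_t\int_0^1\max\Bigl\{1,\frac1{2\sqrt{1-x}}\Bigr\}\,dx=\frac54t\kappa_t .
\]

For the lower bound, take a feasible $S$ with $\varepsilon:=\Tr(\omega-\nu)S>0$. Consider the unitary $W=(\id-S^2/4)^{1/2}+iS/2$. Put $q=\Tr\nu W$ and write $\Tr\omega W=q(1+w)$. Then $1\ge|q|\ge1-\frac1{4t}$ and $|w|\ge\varepsilon/2$. For $1\le j\le t$, testing with $W^{\otimes j}\otimes\id$ gives
\[
\|\omega^{\otimes t}-\nu^{\otimes t}\|_1\ge|q|^j\,|(1+w)^j-1|\ge\tfrac34|(1+w)^j-1| .
\]
If $|w|>1$, take $j=1$. Otherwise take $j=\min\{t,\lfloor1/|w|\rfloor\}$, so that $y=j|w|$ satisfies $\frac12\min\{1,t\varepsilon\}\le y\le1$. Then $|(1+w)^j-1|\ge y-(e^y-1-y)\ge y/4$, which proves the claim.
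\end{proof}

The next lemma reduces a reused seed to fresh seeds, given a fourth-moment bound. On self-adjoint operators without a seed register, define the norm
\[
\|X\|_{(t)}:=t\sup\bigl\{\Tr XS:\ S=S^*,\ \|S\|_\infty\le1,\ t\Tr\nu_0S^2\le1\bigr\}.
\]

\begin{lemma}[Seed reuse]\label{lem:reuse}
Let $Z=\|\omega_s-\nu_0\|_{(t)}$ and $z=t\kappa_t(\omega,\nu)$. Then $\E Z\le z$ and $\Delta_t^{\re}\le\frac54\min\{1,z\}$. If $(\E Z^4)^{1/4}\le\Lambda z$, then
$\Delta_t^{\re}\ge2^{-10}\Lambda^{-4}\min\{1,z\}$.
\end{lemma}
\begin{proof}
Choosing a nearly optimal test for each seed gives $\E Z\le z$. The upper bound follows by applying Lemma~\ref{lem:tensor} for each seed.

Let $S=(S_s)_s$ be feasible for $\kappa_t(\omega,\nu)$, and put $q_s=t\Tr\nu_0S_s^2$, so that $\E q_s\le1$. Since $t\Tr(\omega_s-\nu_0)S_s\le Z\sqrt{1+q_s}$, the Cauchy--Schwarz inequality gives $z^2\le2\E Z^2$. For $z>0$, the Paley--Zygmund inequality then yields
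\[
\Pr\{Z\ge z/2\}\ge\Pr\{Z^2\ge\tfrac12\E Z^2\}\ge\frac{(\E Z^2)^2}{4\E Z^4}\ge\frac1{16\Lambda^4}.
\]
Apply the lower bound of Lemma~\ref{lem:tensor} on this event.
\end{proof}

For independent sums we check the hypothesis with the Hoffmann-J\o rgensen inequality~\cite[Theorem~6.20]{LedouxTalagrand}. It states that independent mean-zero vectors $\xi_i$ in any normed space, with $\|\xi_i\|\le L$, satisfy
\begin{equation}\label{eq:HJ}
\Bigl(\E\bigl\|\textstyle\sum_i\xi_i\bigr\|^4\Bigr)^{1/4}\le C\Bigl(\E\bigl\|\textstyle\sum_i\xi_i\bigr\|+L\Bigr)
\end{equation}
for a universal constant $C$.

\subsection{A one-shot testing characterization}
Each task will be described by a channel $\Phi:A\to O$ and a state $\gamma_O$, where $O$ includes the seed. The output is $\omega=\Phi(\rho_{AB})$ and the target is $\nu=\gamma_O\otimes\rho_B$. Put $\Gamma(S):=\Phi^*(S)-\id_A\otimes\cE_\gamma(S)$, so that
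\begin{equation}\label{eq:pullback}
\Tr(\omega-\nu)S=\Tr\rho\,\Gamma(S).
\end{equation}
The \emph{test space} $\mathcal T$ is either the space of all self-adjoint operators on $AB$, or its subspace defined by $\cE_\tau(T)=0$. We call the latter \emph{centered}.

\begin{definition}\label{def:regular}
Let $m>0$, with $m\ge1$ if $\mathcal T$ is centered, and let $C_0\ge1$. The pair $(\Phi,\gamma)$ is \emph{regular of size $m$} with constant $C_0$ if the following hold.
\begin{enumerate}
\item Every self-adjoint $S$ on $OB$ satisfies $\Gamma(S)\in\mathcal T$ and
\begin{equation}\label{eq:R1}
m\,\cE_\tau(\Gamma(S)^2)\le\cE_\gamma(S^2).
\end{equation}
\item For every $T\in\mathcal T$ with $\|T\|_\infty\le1$ and $V:=m\,\cE_\tau(T^2)\le\id$, there is a self-adjoint $G$ on $OB$ such that
\begin{equation}\label{eq:R2}
\Gamma(G)=T,\qquad\cE_\gamma(G^2)\le C_0V,\qquad\cE_\gamma(G^4)\le C_0V,\qquad\Phi^*(G^2)\le C_0\id .
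\end{equation}
\end{enumerate}
\end{definition}
The middle two bounds in~\eqref{eq:R2} are operator inequalities. This allows us to control both quadratic constraints in the testing problem
\begin{equation}\label{eq:K}
K_t:=\max\bigl\{\Tr\rho T:\ T\in\mathcal T,\ \|T\|_\infty\le1,\ m\,\cE_\tau(T^2)\le\id_B,\ tm\Tr\sigma T^2\le1\bigr\}.
\end{equation}
For $t=1$ the last constraint is redundant.

\begin{theorem}[One-shot error of $t$ runs]\label{thm:oneshot}
If $(\Phi,\gamma)$ is regular, then for every $t\ge1$,
\begin{equation}\label{eq:kappaK}
\frac{K_t}{2C_0}\le\kappa_t(\omega,\nu)\le2K_t .
\end{equation}
Consequently,
$\frac{3}{128C_0}\min\{1,tK_t\}\le\Delta_t^{\fr}\le\frac52\min\{1,tK_t\}$.
\end{theorem}
\begin{proof}
If $S$ is feasible for $\kappa_t$, then $\Gamma(S)/2$ is feasible for $K_t$ by~\eqref{eq:R1}. With~\eqref{eq:pullback}, this proves the upper bound.

Let $T$ attain $K_t$, and take $G$ from~\eqref{eq:R2}. Let $S$ be obtained by clipping the eigenvalues of $G$ to $[-C_0,C_0]$, and put $Q=G-S$. Since $t\Tr\nu S^2\le tC_0\Tr\rho_BV\le C_0$, the operator $S/C_0$ is feasible for $\kappa_t$. The scalar inequality $[|x|-C_0]_+\le x^2/(4C_0)$ gives
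\[
-\frac{G^2}{4C_0}\le Q\le\frac{G^2}{4C_0},\qquad Q^2\le\frac{G^4}{16C_0^2}.
\]
By~\eqref{eq:R1} and~\eqref{eq:R2}, it follows that $\|\Gamma(Q)\|_\infty\le\frac12$ and $m\,\cE_\tau(\Gamma(Q)^2)\le V/4$. Hence $2\Gamma(Q)$ is feasible for $K_t$, and
\[
K_t=\Tr(\omega-\nu)S+\Tr\rho\,\Gamma(Q)\le C_0\kappa_t+\tfrac12K_t .
\]
This proves~\eqref{eq:kappaK}. The last assertion follows from Lemma~\ref{lem:tensor}.
\end{proof}

Three of the four tasks use the following fourth-moment estimate.

\begin{lemma}\label{lem:fourth}
Let $Y_i$ be self-adjoint contractions on $A_iB$, and let $\cE$ be as in Lemma~\ref{lem:bessel}. If $\cE(Y_i)=0$ and $V:=\sum_i\cE(Y_i^2)\le\id$, then $\cE[(\sum_iY_i)^4]\le4V$. For classical $A_i$, this applies to independent random matrices.
\end{lemma}
\begin{proof}
Words in which some index occurs exactly once have zero expectation. With $v_i=\cE(Y_i^2)$, we have
\[
\sum_i\cE(Y_i^4)\le V,\qquad
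\sum_{i\ne j}\cE(Y_i^2Y_j^2)=V^2-\sum_iv_i^2\le V,\qquad
\sum_{i\ne j}\cE(Y_iY_j^2Y_i)\le\sum_i\cE(Y_iVY_i)\le V .
\]
The remaining words also contribute at most $V$, because $|Y_iY_j-Y_jY_i|^2\ge0$ gives $(Y_iY_j)^2+(Y_jY_i)^2\le Y_iY_j^2Y_i+Y_jY_i^2Y_j$.
\end{proof}

\subsection{Lemmas for the reliability function}
For self-adjoint $T$ on $A^nB^n$, put
\[
J_0(T)=\|T\|_\infty,\qquad J_1(T)=\|\cE_{\tau^{\otimes n}}(T^2)\|_\infty^{1/2},\qquad J_2(T)=(\Tr\sigma^{\otimes n}T^2)^{1/2}.
\]
These three norms are multiplicative under tensor products and equal one at the identity. The club-sandwiched information is dual to their geometric means.

\begin{proposition}[Dual formula]\label{prop:dual}
For $0\le b\le a\le\frac12$,
\begin{equation}\label{eq:dual}
\psi(a,b)=\sup_{n,T}\frac1n\log\frac{\Tr\rho^{\otimes n}T}{J_0(T)^{1-2a}\,J_1(T)^{2(a-b)}\,J_2(T)^{2b}},
\end{equation}
where $T$ is self-adjoint and $\Tr\rho^{\otimes n}T>0$. Restricting to $T\ge0$ does not change the supremum. The function $\psi$ is convex and continuous.
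\end{proposition}
\begin{proof}
Both sides vanish for $a=0$. Let $a>0$, $p=1/a$, and $\delta=a-b$.

\emph{Upper bound on the supremum.} For $D_1,D_2\ge0$, H\"older's inequality and the Araki--Lieb--Thirring inequality~\cite{Araki} give
\begin{equation}\label{eq:ALT}
\|D_1^{a/2}TD_2^{a/2}\|_p\le\prod_{i=1}^2\bigl\|D_i^{a/2}|T|D_i^{a/2}\bigr\|_p^{1/2}
\le\prod_{i=1}^2(\Tr D_i|T|^p)^{a/2}\le J_0^{1-2a}\prod_{i=1}^2(\Tr D_iT^2)^{a/2}.
\end{equation}
Take $n=1$, fix $\eta$, and consider on $0\le\operatorname{Re}z\le1$ the bounded analytic function
\[
X(z)=\bigl(\tau^{a/2}\otimes\eta^{a(1-z)/2}\rho_B^{az/2}\bigr)\,T\,\bigl(\tau^{a/2}\otimes\rho_B^{az/2}\eta^{a(1-z)/2}\bigr).
\]
On the boundary, $X(z)$ equals $D_1^{a/2}TD_2^{a/2}$ up to unitary factors on the left and right. For $\operatorname{Re}z=0$, we have $D_i=\tau\otimes\eta_i$ with $\eta_i$ a unitary conjugate of $\eta$. For $\operatorname{Re}z=1$, we have $D_i=\sigma$. Thus~\eqref{eq:ALT} bounds $\|X(z)\|_p$ by $J_0^{1-2a}J_1^{2a}$ and by $J_0^{1-2a}J_2^{2a}$, respectively. Since $X(b/a)=g^*Tg$, H\"older's inequality and the three-lines theorem yield
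\[
\Tr\rho T\le\|g^{-1}\rho(g^{-1})^*\|_\alpha\,\|g^*Tg\|_p\le\|g^{-1}\rho(g^{-1})^*\|_\alpha\,J_0^{1-2a}J_1^{2\delta}J_2^{2b}.
\]
Applying this to $\rho^{\otimes n}$ with $\eta^{\otimes n}$ shows that the supremum is at most $\psi(a,b)$.

\emph{The optimal reference state.} Let $Y=g^{-1}\rho(g^{-1})^*$ and $\xi=Y^\alpha/\Tr Y^\alpha$. We claim that some minimizer $\eta$ in~\eqref{eq:psi} satisfies
\begin{equation}\label{eq:fixed}
\xi_B=\eta .
\end{equation}
For $b=0$ this is the fixed-point equation of Hayashi and Tomamichel~\cite{HT}. If $\delta=0$, then $Y$ does not depend on $\eta$, and we take $\eta=\xi_B$, which is faithful.

Let $\delta>0$ and write $Y=\eta^{-\delta/2}W\eta^{-\delta/2}$. Since $W_B\ge\rho_B^{1-b}>0$, the bound
\begin{equation}\label{eq:coercive}
\|Y\|_\alpha\ge|AB|^{-a}\Tr\eta^{-\delta}W_B
\end{equation}
shows that a faithful minimizer $\eta$ exists. By polar decomposition, $h=\eta^{\delta/2}$ then minimizes $\|h^*h\|_{1/\delta}\|h^{-1}W(h^{-1})^*\|_\alpha$ over all invertible $h$ on $B$. Substitute $he^{\varepsilon H}$ with $H=H^*$. The logarithmic derivative at $\varepsilon=0$ is $2\Tr\eta H-2\Tr\xi_BH$. It vanishes for every $H$, which proves~\eqref{eq:fixed}.

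\emph{Construction of tests.} The operator $L=\xi^{a/2}g^{-1}$ satisfies $\|L\rho^{1/2}\|_2^2=\Tr\xi^aY=e^{\psi(a,b)}$. Let $P_x,Q_y,R_z,S_w$ be the spectral projections of $\xi^{\otimes n},\eta^{\otimes n},\rho_B^{\otimes n},\tau^{\otimes n}$, indexed by their distinct nonzero eigenvalues. Then
\[
L^{\otimes n}=\sum_{x,y,z,w}\bigl(x^ay^{-\delta}z^{-b}w^{-a}\bigr)^{1/2}P_xQ_yR_zS_w ,
\]
and the number $N_n$ of terms is polynomial in $n$. By the triangle inequality for $\|\cdot\|_2$, there are $x,y,z,w$ for which $T=|P_xQ_yR_zS_w|^2$ satisfies
\begin{equation}\label{eq:piece}
\Tr\rho^{\otimes n}T\ge N_n^{-2}\,e^{n\psi(a,b)}\,x^{-a}y^{\delta}z^{b}w^{a}.
\end{equation}
We have $0\le T\le\id$ and $P_x\le\xi^{\otimes n}/x$. Using~\eqref{eq:fixed}, we obtain
\[
\cE_{\tau^{\otimes n}}(T)\le w\,R_zQ_y(\Tr_{A^n}P_x)Q_yR_z\le\frac{wy}{x}\id,
\qquad
\Tr\sigma^{\otimes n}T=wz\Tr T\le\frac{wz}{x}.
\]
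As $T^2\le T$, the denominator in~\eqref{eq:dual} is at most $(wy/x)^\delta(wz/x)^b=x^{-a}y^\delta z^bw^a$. This cancels the last factor in~\eqref{eq:piece}, and letting $n\to\infty$ proves~\eqref{eq:dual}.

Finally, $\psi$ is a supremum of affine functions by~\eqref{eq:dual} and an infimum of continuous functions by~\eqref{eq:psi}. It is therefore convex and continuous.
\end{proof}

\begin{lemma}[Testing exponent]\label{lem:testing}
Let $m_n,t_n>0$ satisfy $\frac1n\log m_n\to\ell\in\mathbb R$ and $\frac1n\log t_n\to u\ge0$. Let $\widetilde K^{(n)}$ be the maximum of $\Tr\rho^{\otimes n}T$ over self-adjoint $T$ with
\[
\max\bigl\{J_0(T),\ \sqrt{m_n}\,J_1(T),\ \sqrt{t_nm_n}\,J_2(T)\bigr\}\le1 .
\]
Then $-\frac1n\log\widetilde K^{(n)}\to F(\ell,u)$. If the constraint on $J_1$ is dropped, the limit is
$F_0(\ell,u):=\max_{0\le a\le1/2}\{a(\ell+u)-\psi(a,a)\}$. Both limits are attained by positive tests.
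\end{lemma}
\begin{proof}
Proposition~\ref{prop:dual} gives $\widetilde K^{(n)}\le e^{n\psi(a,b)}m_n^{-a}t_n^{-b}$ for all $(a,b)$, which is one direction.

For the other direction, associate to each $T\ge0$ on $n_0$ copies with $\Tr\rho^{\otimes n_0}T>0$ the vector $v(T)\in\mathbb R^3$ with entries
\[
v_i(T)=\frac1{n_0}\log\frac{\Tr\rho^{\otimes n_0}T}{J_i(T)},\qquad i=0,1,2.
\]
Let $\mathcal V$ be the closure of the set of these vectors, over all $n_0$. Tensor products of tests realize rational convex combinations, so $\mathcal V$ is convex. Put $r=(0,\ell/2,(\ell+u)/2)$. Rescaling $T^{\otimes\lfloor n/n_0\rfloor}\otimes\id$ to be feasible shows that
\[
\liminf_{n\to\infty}\frac1n\log\widetilde K^{(n)}\ge\sup_{v\in\mathcal V}\min_i(v_i-r_i)=\min_\theta\sup_{v\in\mathcal V}\theta\cdot(v-r),
\]
where $\theta$ ranges over probability vectors and the equality is the minimax theorem. Write $\theta=(1-2a,2(a-b),2b)$. Then $\theta\cdot r=a\ell+bu$, and $\sup_v\theta\cdot v=\psi(a,b)$ by Proposition~\ref{prop:dual}. The right-hand side is therefore $-F(\ell,u)$. Without $J_1$, the same proof applies with $\theta_1=0$, that is, $b=a$.
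\end{proof}

\begin{theorem}[Exponent for regular channels]\label{thm:general}
For each $n$, let $(\Phi_n,\gamma_n)$ be regular of size $m_n$ for the input $\rho^{\otimes n},\tau^{\otimes n}$, with $C_0$ independent of $n$. If the test spaces are centered, assume $\rho\ne\sigma$. If $\frac1n\log m_n\to\ell$ and $\frac1n\log t_n\to u$, then
\[
\lim_{n\to\infty}-\frac1n\log\Delta_{t_n}^{\fr}=\mathsf E(\ell,u).
\]
\end{theorem}
\begin{proof}
Without centering, this follows from Theorem~\ref{thm:oneshot} and Lemma~\ref{lem:testing}. In the centered case, let $\widetilde K_t$ be the value of~\eqref{eq:K} without centering. If $T$ is feasible for $\widetilde K_t$, then $(T-\cE_\tau(T))/2$ is feasible for $K_t$ and has value $\frac12\Tr(\rho-\sigma)T$. Since $|\Tr\sigma T|\le(tm)^{-1/2}$, we get $\widetilde K_t\le2K_t+(tm)^{-1/2}$. The choice $T=(tm)^{-1/2}\operatorname{sgn}(\rho-\sigma)$ also gives
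\begin{equation}\label{eq:floor}
K_t\ge\tfrac12(tm)^{-1/2}\|\rho-\sigma\|_1 .
\end{equation}
Thus $K_t\le\widetilde K_t\le2(1+\|\rho-\sigma\|_1^{-1})K_t$. Because $\|\rho^{\otimes n}-\sigma^{\otimes n}\|_1\ge\|\rho-\sigma\|_1>0$, centering does not change the exponent.
\end{proof}

In Sections~\ref{sec:cs}--\ref{sec:dec}, $t_n\ge1$ are integers with $\frac1n\log t_n\to u\ge0$. The symbols $\Delta_{t_n}^{\fr}$ and $\Delta_{t_n}^{\re}$ denote the errors~\eqref{eq:errors} of $t_n$ runs, each on the $n$-fold input.

\section{Convex splitting}\label{sec:cs}
\subsection{Problem statement and main result}
\begin{definition}[Repeated convex splitting]
Given an input $\rho_{AB},\tau_A$ and an integer $M\ge1$, the output and target of one run are
\[
\omega=\frac1M\sum_{j=1}^M\rho_{A_jB}\otimes\bigotimes_{i\ne j}\tau_{A_i},\qquad\nu=\tau_A^{\otimes M}\otimes\rho_B .
\]
There is no public seed, and the error of $t$ runs is $\Delta_t^{\fr}=\frac12\|\omega^{\otimes t}-\nu^{\otimes t}\|_1$.
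\end{definition}
The construction is due to Anshu, Devabathini, and Jain~\cite{ADJ}. For one run, the exponent achieved by Cheng and Gao~\cite{ChengGaoConvex} was shown to be exact in~\cite{CGLQ}.

\begin{theorem}\label{thm:cs}
Define $K_t$ with $m=M$ and centered tests. Then $\Delta_t^{\fr}\asymp\min\{1,tK_t\}$. If $\rho_{AB}\ne\tau_A\otimes\rho_B$ and $\frac1n\log M_n\to R$, then
\[
\lim_{n\to\infty}-\frac1n\log\Delta_{t_n}^{\fr}=\mathsf E(R,u).
\]
\end{theorem}

\subsection{The reliability function}
\begin{proof}[Proof of Theorem~\ref{thm:cs}]
By Theorems~\ref{thm:oneshot} and~\ref{thm:general}, it suffices to check regularity. Here $\gamma=\tau^{\otimes M}$ and $\Phi^*(S)=\frac1M\sum_j\cE_{\ne j}(S)$, with each $A_j$ identified with $A$. In the notation of Lemma~\ref{lem:bessel}, $\Gamma(S)=\frac1M\sum_jS_j$, which is centered. Operator convexity of the square gives $M\Gamma(S)^2\le\sum_jS_j^2$, so that lemma proves~\eqref{eq:R1}.

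Given $T$ as in Definition~\ref{def:regular}, set $G=\sum_jT_{A_jB}$. Then $\Gamma(G)=T$, $\cE_\gamma(G^2)=V$, and
\[
\Phi^*(G^2)=T^2+(M-1)\cE_\tau(T^2)\le2\id .
\]
Lemma~\ref{lem:fourth} gives $\cE_\gamma(G^4)\le4V$. Thus~\eqref{eq:R2} holds with $C_0=4$.
\end{proof}

\section{Classical-quantum soft covering}\label{sec:sc}
\subsection{Problem statement and main result}
\begin{definition}[Repeated soft covering]
Let $\rho_{XB}=\sum_xP(x)|x\rangle\langle x|\otimes\rho_B^x$. The seed is a codebook $\mathcal C=(X_1,\dots,X_M)$ drawn from $P^{\otimes M}$. One run produces $\omega_{\mathcal C}=\frac1M\sum_j\rho_B^{X_j}$, and the target is $\nu_0=\rho_B$.
\end{definition}
The exact single-run exponent was found by Yagli and Cuff for classical channels~\cite{YagliCuff}, and follows from~\cite{ChengGaoSoft,CGLQ} for c-q channels.

\begin{theorem}\label{thm:sc}
Define $K_t$ with $\tau=\rho_X$, $m=M$, and centered tests. Then $\Delta_t^{\fr}\asymp\min\{1,tK_t\}$. If $\rho_{XB}\ne\rho_X\otimes\rho_B$ and $\frac1n\log M_n\to R$, then
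\[
\lim_{n\to\infty}-\frac1n\log\Delta_{t_n}^{\fr}=\lim_{n\to\infty}-\frac1n\log\Delta_{t_n}^{\re}=\mathsf E(R,u).
\]
\end{theorem}

\subsection{The reliability function}
\begin{proof}[Proof of Theorem~\ref{thm:sc}]
With the codebook included, the output and target are the convex-splitting states for $A=X$ and $\tau=\rho_X$, as noted in~\cite{CGLQ}. The statements for fresh codebooks are therefore instances of Theorem~\ref{thm:cs}.

For a reused codebook, Lemmas~\ref{lem:tensor} and~\ref{lem:reuse} bound $\Delta_t^{\re}$ by a universal multiple of $\Delta_t^{\fr}$. We prove the reverse bound with a constant depending only on a number $\varepsilon_0$ with $0<\varepsilon_0\le\|\rho-\sigma\|_1$.

The operator $\omega_{\mathcal C}-\nu_0$ is the sum of the independent mean-zero terms $\xi_j=(\rho_B^{X_j}-\rho_B)/M$, and $\|\xi_j\|_{(t)}\le2t/M$. By~\eqref{eq:kappaK} and~\eqref{eq:floor},
\[
z=t\kappa_t(\omega,\nu)\ge\frac{\varepsilon_0}{16}\sqrt{t/M}.
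\]
If $t\le M$, it follows that $\|\xi_j\|_{(t)}\le32z/\varepsilon_0$. Then~\eqref{eq:HJ} and $\E Z\le z$ verify the hypothesis of Lemma~\ref{lem:reuse} with $\Lambda=C(1+32/\varepsilon_0)$, which gives the reverse bound. If $t>M$, discarding runs gives $\Delta_t^{\re}\ge\Delta_M^{\re}$. By the case $t=M$, this is at least a positive constant depending only on $\varepsilon_0$, while $\Delta_t^{\fr}\le1$.

The single-copy value $\varepsilon_0=\|\rho_{XB}-\rho_X\otimes\rho_B\|_1$ works at every blocklength, so the two exponents agree.
\end{proof}

\section{Privacy amplification}\label{sec:pa}
\subsection{Problem statement and main result}
\begin{definition}[Repeated privacy amplification]
Let $\rho_{XB}$ be a c-q state and let $M\ge2$. The seed is a function $f:\mathcal X\to\{1,\dots,M\}$ with independent uniform values. The output and target of one run are
\[
\omega_f=\sum_xP(x)|f(x)\rangle\langle f(x)|\otimes\rho_B^x,\qquad\nu_0=\frac{\id}{M}\otimes\rho_B .
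\]
\end{definition}
For one run, the exponent achieved by Dupuis~\cite{Dupuis} is exact~\cite{CGLQ,RegulaCheng}. At $t=1$, the one-shot part of the next theorem is due to Regula and Cheng~\cite{RegulaCheng}, who obtain better constants and need only four-wise independence.

\begin{theorem}\label{thm:pa}
Define $K_t$ with $\tau=\pi_X$, $m=|\mathcal X|/M$, and tests that need not be centered. Then $\Delta_t^{\fr}\asymp\Delta_t^{\re}\asymp\min\{1,tK_t\}$. If $M_n\ge2$ and $\frac1n\log M_n\to R$, then
\[
\lim_{n\to\infty}-\frac1n\log\Delta_{t_n}^{\fr}=\lim_{n\to\infty}-\frac1n\log\Delta_{t_n}^{\re}=\mathsf E(\log|\mathcal X|-R,\,u).
\]
\end{theorem}

\subsection{The reliability function}
\begin{proof}[Proof of Theorem~\ref{thm:pa}]
We first check regularity. An output observable is a family $S=(S_{f,y})$ of operators on $B$. The map $\cE_\gamma$ is the expectation over $f$ and an independent uniform key value $y$. Under this law the variables $\chi_x=1_{\{f(x)=y\}}-1/M$ are independent, with mean zero and variance $\mu/M$, where $\mu=1-1/M\ge\frac12$. Moreover,
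\[
\Phi^*(S)_x=\E[S\mid f(x)=y],\qquad\Gamma(S)_x=M\,\E[\chi_xS],\qquad m\,\cE_\tau(T^2)=\frac1M\sum_xT_x^2 .
\]
Expanding $\E(S-\mu^{-1}\sum_x\chi_x\Gamma(S)_x)^2\ge0$ gives $(\mu M)^{-1}\sum_x\Gamma(S)_x^2\le\E S^2$, which implies~\eqref{eq:R1}.

Given $T$ as in Definition~\ref{def:regular}, set $G=\mu^{-1}\sum_x\chi_xT_x$. Then $\Gamma(G)=T$, $\E G^2=V/\mu$, and
\[
\Phi^*(G^2)_x=T_x^2+\frac1{\mu M}\sum_{x'\ne x}T_{x'}^2\le3\id .
\]
Lemma~\ref{lem:fourth} gives $\E G^4\le4\mu^{-3}V\le32V$. Thus~\eqref{eq:R2} holds with $C_0=32$, and Theorems~\ref{thm:oneshot} and~\ref{thm:general} prove the statements for fresh seeds.

For a reused seed, $\omega_f-\nu_0$ is the sum of the independent mean-zero terms
\[
\xi_x=\bigl(|f(x)\rangle\langle f(x)|-\id/M\bigr)\otimes P(x)\rho_B^x .
\]
The norm $\|\cdot\|_{(t)}$ is invariant under permutations of the key values, so $\|\xi_x\|_{(t)}$ does not depend on $f$. By conditional Jensen's inequality it is at most $\E Z$. Hence~\eqref{eq:HJ} gives $(\E Z^4)^{1/4}\le2C\,\E Z\le2Cz$, and Lemmas~\ref{lem:tensor} and~\ref{lem:reuse} yield $\Delta_t^{\re}\asymp\Delta_t^{\fr}$.
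\end{proof}

\section{Partial-trace decoupling}\label{sec:dec}
\subsection{Problem statement and main result}
\begin{definition}[Repeated decoupling]
Let $A=C\otimes D$ with $c=|C|\ge2$, $k=|D|\ge1$, and $d=ck$. The seed is a Haar-random unitary $U$ on $A$. One run produces $\omega_U=\Tr_D(U\rho_{AB}U^*)$, and the target is $\nu_0=\pi_C\otimes\rho_B$. At blocklength $n$, the unitary is Haar distributed on $A^n$ and $D^n$ is discarded.
\end{definition}
For one run, the bounds of~\cite{Dupuis,CDG} were shown to be exponentially tight in~\cite{CGLQ}. Relative-entropy and purified-distance bounds appear in~\cite{BCY,SGG}.

\begin{theorem}\label{thm:dec}
Define $K_t$ with $\tau=\pi_A$, $m=k^2$, and centered tests. Then $\Delta_t^{\fr}\asymp\Delta_t^{\re}\asymp\min\{1,tK_t\}$. If $\rho_{AB}\ne\pi_A\otimes\rho_B$, then
\[
\lim_{n\to\infty}-\frac1n\log\Delta_{t_n}^{\fr}=\lim_{n\to\infty}-\frac1n\log\Delta_{t_n}^{\re}=\mathsf E(2\log k,\,u).
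\]
\end{theorem}

\subsection{Moment estimates}
Here $\Phi^*(S)=\E_UU^*(S_U\otimes\id_D)U$ and $\cE_\gamma(S)=c^{-1}\E_U\Tr_CS_U$. All constants implied by $O(\cdot)$ below are universal.

\begin{lemma}\label{lem:haar}
Let $T$ be a self-adjoint contraction on $AB$ with $\Tr_AT=0$ and $V=\frac{k^2}{d}\Tr_AT^2\le\id$. Then $Y_U=k\Tr_D(UTU^*)$ satisfies
$\cE_\gamma(Y^4)\le O(1)\,V$ and $\|\Phi^*(Y^2)\|_\infty=O(1)$.
\end{lemma}
\begin{proof}
The case $k=1$ is immediate, so assume $d\ge4$. Write $T=\sum_{i,j}|i\rangle\langle j|\otimes T_{ij}$ and
\[
W:=\Tr_AT^2=\sum_{i,j}T_{ij}^*T_{ij}=\frac d{k^2}V,\qquad\|W\|_\infty\le\frac d{k^2}.
\]
For $q\in\{3,4\}$ and a permutation $\pi$ of $\{1,\dots,q\}$, let $P_\pi|i_1\cdots i_q\rangle=|i_{\pi(1)}\cdots i_{\pi(q)}\rangle$. Let $\#\pi$ be its number of cycles, and let $\zeta=(1\,2\cdots q)$. The Weingarten formula~\cite{CollinsSniady} gives
\[
\E_U(U^*)^{\otimes q}\bigl(P_\zeta^C\otimes\id_{D^q}\bigr)U^{\otimes q}=\sum_\pi w_\pi P_\pi,\qquad
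w_\pi=\sum_{\pi'}\Wg(\pi'^{-1}\pi)\,c^{\#(\pi'^{-1}\zeta)}k^{\#\pi'},
\]
where $\Wg(\pi)=O(d^{\#\pi-2q})$ for $d\ge q$. We also use the standard inequality $\#(\pi'^{-1}\zeta)+\#\pi'\le q+1$.

\emph{The fourth moment.} With $q=4$,
\[
\cE_\gamma(Y^4)=k^4\sum_\pi\frac{w_\pi}{c}X_\pi,\qquad
X_\pi=\sum_{i_1,\dots,i_4}T_{i_1i_{\pi(1)}}T_{i_2i_{\pi(2)}}T_{i_3i_{\pi(3)}}T_{i_4i_{\pi(4)}} .
\]
Since $\Tr_AT=0$, only pairings and $4$-cycles contribute. For a vector $v$ in $B$,
\[
\sum_{i,j,i',j'}\|T_{ij}T_{i'j'}v\|^2\le\Omega,\qquad\Omega:=\|W\|_\infty\langle v,Wv\rangle .
\]
Apply the Cauchy--Schwarz inequality to $\langle v,X_\pi v\rangle$, separating the first two factors from the last two. For the pairings $(13)(24)$ and $(14)(23)$, each half contains all four indices, and the bound is $\Omega$. The same bound holds for $X_{(12)(34)}=W^2$. For a $4$-cycle, each half misses at most one index, and the bound is $d\,\Omega$. In addition, $0\le X_\zeta=\Tr_AT^4\le W$.

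To bound the coefficients, put $x_{\pi'}=c^{\#(\pi'^{-1}\zeta)-1}k^{\#\pi'}\le c^{4-\#\pi'}k^{\#\pi'}$. Thus $x_{\mathrm{id}}\le d^4$. All other $x_{\pi'}$ are at most $d^3$, and $x_{\pi'}\le d^2$ when $\#\pi'=2$. We list the contributions to $w_\pi/c$.
\begin{itemize}
\item Let $\pi$ be a pairing. The term $\pi'=\pi$ is $O(d^2d^{-4})$, the term $\pi'=\mathrm{id}$ is $O(d^4d^{-6})$, and the others are $O(d^3d^{-5})$. Hence $w_\pi/c=O(d^{-2})$.
\item Let $\pi$ be a $4$-cycle. The term $\pi'=\mathrm{id}$ is $O(d^4d^{-7})$. If $\pi'^{-1}\pi$ is a transposition, then $\#\pi'=2$ and the term is $O(d^2d^{-5})$. The other terms with $\pi'\ne\pi$ are $O(d^3d^{-6})$. If $\pi'=\pi\ne\zeta$, then $\pi^{-1}\zeta$ is even and nontrivial, so $x_\pi=d$ and the term is $O(d\,d^{-4})$. All of these are $O(d^{-3})$. The one remaining term, $\pi'=\pi=\zeta$, is $O(c^3kd^{-4})=O(1/(dk^2))$.
\end{itemize}
Combining these estimates gives
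\[
\langle v,\cE_\gamma(Y^4)v\rangle=O(k^4)\Bigl(\frac{\|W\|_\infty}{d^2}+\frac1{dk^2}\Bigr)\langle v,Wv\rangle=O(1)\langle v,Vv\rangle .
\]

\emph{The bound on $\Phi^*(Y^2)$.} With $q=3$,
\[
\Phi^*(Y^2)=k^2\sum_\pi w_\pi\Tr_{A_2A_3}\bigl[P_\pi T_{A_2B}T_{A_3B}\bigr]
=k^2\bigl(w_\zeta T^2+w_{(23)}\,\id\otimes W+w_{\zeta^{-1}}X\bigr),
\]
where $X=\sum_{i,j,l}|i\rangle\langle l|\otimes T_{jl}T_{ij}$. For vectors $v=(v_l)$ and $v'=(v'_i)$ in $AB$, the Cauchy--Schwarz inequality gives
\[
|\langle v',Xv\rangle|\le\Bigl(\sum_{i,j,l}\|T_{lj}v_i'\|^2\Bigr)^{1/2}\Bigl(\sum_{i,j,l}\|T_{ij}v_l\|^2\Bigr)^{1/2}\le\|W\|_\infty\|v'\|\|v\| .
\]
The factor $c^{\#(\pi'^{-1}\zeta)}k^{\#\pi'}$ equals $ck^3$, $d^2$, $c^3k$, or $d$ when $\pi'$ is the identity, a transposition, $\zeta$, or $\zeta^{-1}$, respectively. Hence $w_\zeta=O(k^{-2})$, while $w_{(23)}$ and $w_{\zeta^{-1}}$ are $O(1/d)$. It follows that $\|\Phi^*(Y^2)\|_\infty=O(1+k^2\|W\|_\infty/d)=O(1)$.
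\end{proof}

\subsection{The reliability function}
\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Since $\cE_\tau\Phi^*=\cE_\gamma$, every $\Gamma(S)$ is centered. Put $\beta=(c^2-1)/(d^2-1)$, so that $\frac34\le k^2\beta\le1$. For centered $T$, define
\[
G(T)_U=\frac1{\beta k}\Tr_D(UTU^*)=\frac{Y_U}{k^2\beta}.
\]
The map $X\mapsto k^{-1}\Tr_D(X)\otimes\id_D$ is a projection of rank $c^2-1$ on the traceless operators on $A$. By Schur's lemma its Haar twirl acts on them as the scalar $\beta$. Hence $\Phi^*(G(T))=T$ and $\Gamma(G(T))=T$. Directly from the definitions,
\[
\cE_\gamma(S\,G(T))=\beta^{-1}\cE_\tau(\Phi^*(S)T)=\beta^{-1}\cE_\tau(\Gamma(S)T).
\]
In particular, $\cE_\gamma(G(T)^2)=\beta^{-1}\cE_\tau(T^2)$. Taking $T=\Gamma(S)$ and expanding $\cE_\gamma[(S-G(T))^2]\ge0$ gives $\beta^{-1}\cE_\tau(\Gamma(S)^2)\le\cE_\gamma(S^2)$. This implies~\eqref{eq:R1} with $m=k^2$. Together with Lemma~\ref{lem:haar}, these identities also prove~\eqref{eq:R2} with a universal $C_0$. Theorems~\ref{thm:oneshot} and~\ref{thm:general} now give the statements for fresh seeds.

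For a reused seed, we follow the hypercontractive proof of Kahane's inequality. We may take $U\in\mathrm{SU}(d)$, with the metric given by minus the Killing form. Its Ricci curvature is $\frac14$. By the Bakry--\'Emery criterion~\cite[Chapter~5]{BGL}, the heat semigroup $\mathsf P_r$ is a contraction from $L_2$ to $L_4$ when $e^{r/2}\ge3$. Take $r=\log9$.

Since $\Tr_A(\rho-\sigma)=0$, the entries of $\omega_U-\nu_0=\Tr_D[U(\rho-\sigma)U^*]$ are matrix coefficients of the adjoint representation. Its Casimir eigenvalue in this metric is one, so $\mathsf P_r$ multiplies these entries by $e^{-r}=\frac19$. Convexity of the norm gives $Z\le9\,\mathsf P_rZ$ pointwise. By hypercontractivity and H\"older's inequality,
\[
(\E Z^4)^{1/4}\le9(\E Z^2)^{1/2}\le9(\E Z)^{1/3}(\E Z^4)^{1/6}.
\]
Thus $(\E Z^4)^{1/4}\le729\,\E Z\le729z$, and Lemmas~\ref{lem:tensor} and~\ref{lem:reuse} yield $\Delta_t^{\re}\asymp\Delta_t^{\fr}$.
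\end{proof}

\section{Dependence on the number of runs}\label{sec:shape}
The results of this section apply to each of the four tasks, under the hypotheses of its exponent formula. Since $J_2\le J_1$, Proposition~\ref{prop:dual} shows that $\psi(a,b)$ is nondecreasing in $b$. Hence
\begin{equation}\label{eq:single}
\mathsf E(\ell,0)=F(\ell,0)=\max_{1\le\alpha\le2}\frac{\alpha-1}{\alpha}\bigl(\ell-D_\alpha^1(\rho_{AB}\|\tau_A)\bigr),
\end{equation}
which is the single-run formula of~\cite{CGLQ}.

\subsection{Tightness of the triangle inequality}
\begin{theorem}\label{thm:hybrid}
Assume $\mathsf E(\ell,0)>0$. Let $\alpha_*$ attain the maximum in~\eqref{eq:single}, and let $\eta_*$ minimize $D_{\alpha_*}^*(\rho_{AB}\|\tau_A\otimes\eta)$. For $0\le u\le\mathsf E(\ell,0)$, we have $\mathsf E(\ell,u)\ge\mathsf E(\ell,0)-u$, with equality if and only if
\[
u\le D(\eta_*\|\rho_B)=\Tr\eta_*(\log\eta_*-\log\rho_B).
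\]
\end{theorem}
\begin{proof}
Let $a_*=1-1/\alpha_*>0$ and $\varphi(a,b)=a\ell+bu-\psi(a,b)$. In the stated range, $F(\ell,u)\ge\varphi(a_*,0)=\mathsf E(\ell,0)\ge u$. So the inequality holds, with equality exactly when $(a_*,0)$ maximizes the concave function $\varphi$.

We first note that $\eta_*$ is unique. It minimizes $\|\rho^{1/2}(\tau^{-a_*}\otimes\eta^{-a_*})\rho^{1/2}\|_{\alpha_*}$. The map $\eta\mapsto\eta^{-a_*}$ is operator convex and its trace is strictly convex. Since $\rho_B$ is faithful, the midpoint of two distinct minimizers would have a strictly smaller value.

Formula~\eqref{eq:psi} makes sense on a full neighborhood of $(a_*,0)$. There, \eqref{eq:coercive} confines the minimizers to a compact set of faithful states. The objective is smooth because $Y=g^{-1}\rho(g^{-1})^*$ has constant rank. By Danskin's theorem, the derivatives of $\psi$ at $(a_*,0)$ exist and can be computed with $\eta=\eta_*$ held fixed.

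At $a=a_*$ we have $Y(b)=h(b)Y(0)h(b)^*$, where $h(b)=\eta_*^{(b-a_*)/2}\rho_B^{-b/2}\eta_*^{a_*/2}$ acts on $B$. By~\eqref{eq:fixed},
\[
\partial_b\psi(a_*,0)=2\operatorname{Re}\Tr\xi\,h'(0)
=\Tr\eta_*\bigl(\log\eta_*-\eta_*^{-a_*/2}(\log\rho_B)\eta_*^{a_*/2}\bigr)=D(\eta_*\|\rho_B).
\]
Optimality of $a_*$ on the edge $b=0$ gives $(a-a_*)\,\partial_a\varphi(a_*,0)\le0$ for all $a\in[0,\frac12]$. Thus $(a_*,0)$ is a maximizer if and only if $\partial_b\varphi(a_*,0)=u-D(\eta_*\|\rho_B)\le0$.
\end{proof}

\subsection{The largest number of runs and the purified distance}
Let $P_n=(1-\|\sqrt{\omega_n}\sqrt{\nu_n}\|_1^2)^{1/2}$ be the purified distance between the output and the target of one run at blocklength $n$, with the seed included.

\begin{theorem}\label{thm:lifetime}
Let
\[
u_*:=\max_{1\le\alpha\le2}(\alpha-1)\bigl(\ell-D_\alpha^*(\rho_{AB}\|\tau_A\otimes\rho_B)\bigr).
\]
Then $\mathsf E(\ell,u)>0$ if and only if $u<u_*$. Moreover, $\lim_{n\to\infty}-\frac1n\log P_n^2=u_*$.
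\end{theorem}
\begin{proof}
The condition $u<u_*$ is equivalent to $F_0(\ell,u)>u$, and it implies $F(\ell,u)>u$.

Suppose that $u>u_*$, so that $F_0(\ell,u)<u$. Put $m=e^{n\ell}$ and $t=e^{nu}$. By Lemma~\ref{lem:testing}, for large $n$ there is a test $0\le T\le\id$ with
\[
tm\Tr\sigma^{\otimes n}T^2\le1,\qquad\Tr\rho^{\otimes n}T\ge4/t .
\]
Let $V=m\,\cE_{\tau^{\otimes n}}(T^2)$, let $\Pi$ be its spectral projection onto $[0,1]$, and put $T'=\Pi T\Pi$. Then $m\,\cE_{\tau^{\otimes n}}(T'^2)\le\Pi V\Pi$, which is bounded by both $\id$ and $V$. So $T'$ satisfies all three constraints in Lemma~\ref{lem:testing}. Also $\Tr\rho_B^{\otimes n}(\id-\Pi)\le\Tr\rho_B^{\otimes n}V\le1/t$. The triangle inequality for $\|\cdot\|_2$ therefore gives
\[
(\Tr\rho^{\otimes n}T')^{1/2}\ge(\Tr\rho^{\otimes n}T)^{1/2}-t^{-1/2}\ge t^{-1/2}.
\]
Hence $F(\ell,u)\le u$. By continuity this holds at $u=u_*$ as well, which proves the first assertion.

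The Fuchs--van de Graaf inequalities~\cite{FvdG} and multiplicativity of the fidelity give
\[
1-e^{-tP_n^2/2}\le\Delta_t^{\fr}\le\sqrt t\,P_n .
\]
Take $t=\lceil e^{nu}\rceil$. For $0\le u<u_*$ the error tends to zero, so $tP_n^2\to0$. For $u=u_*$ the error is $e^{-o(n)}$, so $P_n^2\ge e^{-nu_*-o(n)}$. Together with $P_n\le1$, this proves the limit.
\end{proof}

\begin{remark}
Since $D(\omega_n\|\nu_n)\ge P_n^2$, the relative-entropy exponent of each ensemble is at most $u_*$. For partial-trace decoupling, $u_*$ is the exponent achieved in~\cite{BCY}. That bound is therefore exact for the Haar ensemble at all rates.
\end{remark}

\subsection{An example}\label{sec:example}
Consider privacy amplification of a uniform bit that the adversary learns with probability $p\in(0,1)$ and that is erased otherwise. Here $\ell=\log2-R$. Put
\[
\phi(s)=\log(1-p+p2^s),\qquad p_s=p2^se^{-\phi(s)}.
\]
Minimizing over $\eta$ gives $\psi(a,b)=(1-b)\phi(s)$ with $s=a/(1-b)$. For fixed $s\in[0,1]$, the largest admissible value of $1-b$ is $1/\max\{1,2s\}$. Therefore
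\[
\mathsf E(\ell,u)=\left[\max_{0\le s\le1}\frac{s\ell-\phi(s)-u}{\max\{1,2s\}}\right]_+ .
\]
Assume $R<(1-p_1)\log2$, and let $\mathsf d$ be the binary relative entropy. Using $\phi'(s)=p_s\log2$ and $s\phi'(s)-\phi(s)=\mathsf d(p_s\|p)$, we find
\[
\mathsf E(\ell,u)=
\begin{cases}
\frac12\ell-\phi(\frac12)-u, & 0\le u\le\mathsf d(p_{1/2}\|p),\\[1mm]
\frac12\bigl((1-q)\log2-R\bigr), & u=\mathsf d(q\|p),\quad p_{1/2}\le q\le p_1,\\[1mm]
\frac12[\ell-\phi(1)-u]_+, & u\ge\mathsf d(p_1\|p).
\end{cases}
\]
On the exponential scale, the error grows like $t$ in the first range and like $\sqrt t$ in the last, until it saturates. In the middle range the optimum is at $\alpha=2$ and $\lambda=1/s-1$, where $q=p_s$, so every $\lambda\in[0,1]$ occurs. There the exponent is that of a single run in which a fraction $q$ of the bits has leaked, and $q$ is the largest fraction that typically occurs among $e^{nu}$ runs.

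\end{document}
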